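\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}\def\NN{\mathbb{N}}
\def\V{\mathcal{V}}\def\J{\mathcal{J}}\def\ia{\mathfrak{a}}
\def\xx{\mathbf{x}}\def\pp{\mathbf{p}}
\def\TH{\mathrm{TH}}\def\conv{\mathrm{conv}}\def\cl{\mathrm{cl}}
\def\cone{\mathrm{cone}}

\begin{document}
\title{Limits of Theta Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theta bodies of a polynomial ideal converge to the convex hull of its real variety when the variety is compact, but not in general. We ask what they converge to instead. For curves the limit is always semialgebraic. For surfaces it is universal. A proper convex cone is, up to a linear factor, the limit of the theta bodies of a rational ideal if and only if it is cut out by a recursively enumerable family of rational half-spaces. The real variety can always be taken to be a nonsingular surface diffeomorphic to a cylinder. Likewise, the finite limits of sum of squares lower bounds are exactly the left recursively enumerable real numbers, which include $\pi$ and Chaitin's $\Omega$. Deciding whether theta bodies converge to the closed convex hull is $\Pi^0_2$-complete.
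\end{abstract}

\section{Introduction}

The first thing one wants to know about a hierarchy of convex relaxations is its limit. For relaxations built from sums of squares, the limit is understood when the feasible set is compact. This article determines which cones and which optimal values occur as limits when it is not.

Let $I\subseteq\RR[\xx]$ be an ideal with real variety $\V_\RR(I)$. A polynomial is \emph{$k$-sos} mod $I$ if it is congruent to a sum of squares of polynomials of degree at most $k$, and \emph{sos} mod $I$ if this holds for some $k$. We call polynomials of degree at most one \emph{linear}. The \emph{theta body} $\TH_k(I)$ of Gouveia, Parrilo and Thomas \cite{GPT} is the set of points at which all linear $k$-sos polynomials are nonnegative. Writing $\TH_\infty(I):=\bigcap_k\TH_k(I)$, we have
$$\TH_1(I)\supseteq\TH_2(I)\supseteq\cdots\supseteq\TH_\infty(I)\supseteq\cl(\conv(\V_\RR(I))).$$
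The theta bodies are said to \emph{converge} if the last inclusion is an equality.

Gouveia and Thomas \cite[Sect.~4]{GT} show that convergence holds for compact varieties and fails for the cusp $x^3=y^2$. They note that the general picture is unclear and that non-compact varieties have been little studied. Every set in the chain above, except possibly $\TH_\infty(I)$, is semialgebraic. This suggests our question: \emph{is $\TH_\infty(I)$ semialgebraic too, and if not, which convex sets can it be?}

Two methods are available for non-compact sets. If the degrees in sos representations are bounded, as in \cite{PS}, then the sequence stabilizes. If there are nonconstant bounded polynomials, one can try to pass to their fibers \cite{Schm03}. Mondal and Netzer \cite{MN} found planar semialgebraic sets to which neither method applies, because they carry no nonconstant bounded polynomial and yet an infinite-dimensional space of polynomials of linear growth. We show that on a suitable surface, a space of this kind can carry out an arbitrary computation. To our knowledge, no ideal with a non-semialgebraic limit was known before.

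In Section 2 we observe that the limit of a rational ideal satisfies a computability condition, and we prove that the limit is semialgebraic for every curve. Section 3 contains the main construction. In Section 4 we deduce that for cones and half-spaces the computability condition is the only restriction, already on nonsingular surfaces (Theorems \ref{thm:cones} and \ref{thm:numbers}). Section 5 gives examples and determines the complexity of deciding convergence.

The construction adapts several classical devices. Encoding Diophantine equations by Euler operators is familiar from the undecidability of linear differential equations \cite{DL}. Storing integers as exponents of primes, to be manipulated by affine maps on residue classes, goes back to Minsky and Conway \cite{Con}. Our surfaces are obtained by pinching in the sense of \cite{Fer}. Among related results, Vargas \cite{Var} proved that finite convergence of Lasserre's hierarchy is NP-hard to decide. Non-semialgebraic limits are known in the noncommutative setting \cite{GJL}, where the set being approximated is itself not semialgebraic.

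\section{The limit theta body of an ideal}

\subsection{General ideals}

Let $L(I)$ be the convex cone of linear polynomials that are sos mod $I$. Then $\TH_\infty(I)$ is the set of points at which all of $L(I)$ is nonnegative. We also put
$$\lambda_\infty(I):=\sup\{\lambda\in\RR: x_1-\lambda\in L(I)\},$$
which is the limit of Lasserre's lower bounds \cite{Las} for the minimum of $x_1$ on $\V_\RR(I)$.

\begin{lemma}\label{lem:dual}
If $\TH_\infty(I)\neq\emptyset$, then every linear $l$ that is nonnegative on $\TH_\infty(I)$ lies in $\cl(L(I))$.
\end{lemma}

\begin{proof}
Otherwise some linear functional is nonnegative on $L(I)$ and negative on $l$. By adding a small multiple of the evaluation at a point of $\TH_\infty(I)$, we make it positive on $1\in L(I)$. After scaling, it is the evaluation at a point $\pp$. Then $\pp\in\TH_\infty(I)$ and $l(\pp)<0$, a contradiction.
\end{proof}

An ideal is \emph{rational} if it has generators with rational coefficients. A closed convex cone is \emph{proper} if it has interior points and contains no line. We abbreviate ``recursively enumerable'' to r.e.

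\begin{definition}
A cone $K\subseteq\RR^n$ is \emph{effectively closed} if $K=\{\pp: v\cdot\pp\geq0\ \forall v\in S\}$ for some r.e.\ set $S\subseteq\QQ^n$. A real number is \emph{left-r.e.} if it is the supremum of a nonempty r.e.\ set of rationals.
\end{definition}

\begin{proposition}\label{prop:nec}
Let $I$ be a rational ideal. If $\lambda_\infty(I)$ is finite, then it is left-r.e. If $\TH_\infty(I)=K\times\RR^m$ for a proper cone $K\subseteq\RR^n$, then $K$ is effectively closed.
\end{proposition}

\begin{proof}
After reduction modulo a Gr\"obner basis, being $k$-sos mod $I$ is a first order condition over $\RR$, which is decidable by Tarski's theorem. So the rational elements of $L(I)$ form an r.e.\ set, and the first claim follows.

In the second case, Lemma \ref{lem:dual} gives
$$\cl(L(I))=\{c+v_1x_1+\dots+v_nx_n: c\geq0,\ v\in K^*\},$$
where $K^*$ is the dual cone. A convex set contains the relative interior of its closure. Hence the r.e.\ set $S=\{v\in\QQ^n:1+\sum v_jx_j\in L(I)\}$ lies in $K^*$ and contains all rational interior points of $K^*$. Thus $S$ is dense in $K^*$ and defines $K$.
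\end{proof}

\subsection{Curves}

Let $I$ be real radical with $\dim\V_\RR(I)\leq1$, and let $X=\mathrm{Spec}(\RR[\xx]/I)$. The irreducible components of $X$ are real points and curves. The \emph{points at infinity} of a curve are the nonsingular points that must be added to make it projective. Let $X_2$ be the union of the curves that have a nonreal point at infinity, and let $X_1$ be the union of the other components. Denote their ideals by $I_i$ and their coordinate rings by $A_i$. For a vector $g$ we write $|g|^2=\sum g_i^2$.

\begin{lemma}\label{lem:glue}
If $l$ is sos mod $I_1$ and nonnegative on $X_2(\RR)$, then $l+\varepsilon$ is sos mod $I$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
We may assume $X_2\neq\emptyset$. Write $l\equiv|g|^2$ mod $I_1$, where $g$ is a vector of $r\geq1$ polynomials. The image $\ia$ of $I_1$ in $A_2$ has finite codimension, and $\RR[\xx]/I$ consists of the pairs in $A_1\times A_2$ that agree in $A_2/\ia$. So it suffices to find a vector over $A_2$ that is congruent to $(\sqrt\varepsilon,g,0,\dots,0)$ mod $\ia$ and whose squares sum to $l+\varepsilon$.

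Let $Z$ be the set of real points at infinity of $X_2$. The curve $W=X_2\cup Z$ is affine and $W(\RR)$ is compact \cite[Lemma 1.12]{Pl}. Let $O\subseteq A_2$ be its coordinate ring. The elements of $\ia\cap O$ that vanish on $Z$ form an ideal of finite codimension in $O$. Choose a nonzerodivisor $h$ in this ideal, scaled so that $|h|\leq1$ on $W(\RR)$.

For each of the finitely many zeros $P\in W$ of $h$, let $\hat O_P$ be the completed local ring. Let $\hat A_P$ be $\hat O_P$ if $P\notin Z$, and its fraction field if $P\in Z$. There is a vector $G_P\in\hat A_P^{r+1}$ with
$$|G_P|^2=l+\varepsilon-h^2,\qquad G_P\equiv(\sqrt\varepsilon,g)\bmod\ia\hat A_P.$$
Indeed, if $P$ is a zero of $\ia$, then $l+\varepsilon-h^2-|g|^2\equiv\varepsilon$ mod $\ia$. This element has a square root congruent to $\sqrt\varepsilon$, which we take as the first entry, followed by $g$. At the other points the congruence is vacuous. If such a $P$ is real, then $l+\varepsilon-h^2$ is positive near $P$ and is a square in $\hat A_P$. If $P$ is nonreal, then $\sqrt{-1}\in\hat A_P$ and every element is a sum of two squares.

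As $W$ is affine, the Chinese remainder theorem shows that $A_2$ is dense in $\prod_P\hat A_P$. Approximating the $G_P$ closely enough, we get $G\in A_2^{r+1}$ with $G\equiv(\sqrt\varepsilon,g)$ mod $\ia$ and $l+\varepsilon-|G|^2\in h^2+h^3O$. Choose $\mu\geq1$ with $h^{2\mu}|G|^2\in h^3O$, and put $\varphi_j=(1-h^{2\mu})^j$. Then
$$l+\varepsilon-|\varphi_jG|^2=h^2u_j\quad\text{with }u_j\in1+hO.$$
At each point of $W(\RR)$ the sequence $u_j$ is nondecreasing and eventually positive. This is clear where $h=0$, and elsewhere $\varphi_j$ decreases to $0$ while $l+\varepsilon>0$. By compactness some $u_j$ is positive on all of $W(\RR)$. Schm\"udgen's theorem \cite{Schm91} then gives $u_j=|\eta|^2$ for a vector $\eta$ over $O$. The required vector is $(\varphi_jG,h\eta)$.
\end{proof}

\begin{theorem}\label{thm:curves}
If $\dim\V_\RR(I)\leq1$, then $\TH_\infty(I)$ is semialgebraic.
\end{theorem}

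\begin{proof}
An ideal and its real radical have the same limit \cite[Sect.~2.2]{GT}, so we may assume that $I$ is real radical.

Suppose a linear polynomial equals $\sum g_i^2$ in $A_1$. All points at infinity of $X_1$ are real, so the leading terms of the $g_i^2$ cannot cancel there. The pole orders of the $g_i$ are therefore bounded in terms of $X_1$ alone, and the $g_i$ lie in a fixed finite-dimensional space. Hence there is a $k$ such that all of $L(I_1)$ is $k$-sos mod $I_1$. It follows that $\TH_\infty(I_1)=\TH_k(I_1)$. It also follows that $L(I_1)$ is closed, since the $k$-sos cone of a real radical ideal is closed \cite[Prop.~2.6]{PS}.

The semialgebraic set $K=\cl(\conv(\TH_k(I_1)\cup X_2(\RR)))$ lies in $\TH_\infty(I)$. Conversely, let $l$ be linear and nonnegative on $K$. Then $l\in L(I_1)$ by Lemma \ref{lem:dual} (trivially so if $X_1=\emptyset$). By Lemma \ref{lem:glue}, $l$ is nonnegative on $\TH_\infty(I)$. Thus $\TH_\infty(I)=K$.
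\end{proof}

The division of the components into two kinds comes from Scheiderer \cite{Sch03} and Plaumann \cite{Pl}. Lemma \ref{lem:glue} is a variant of \cite[Prop.~2.7]{Pl} in which the added $\varepsilon$ replaces all hypotheses on singularities and intersections.

\section{Computing with sums of squares}

Throughout this section we fix $n\geq1$ and a bounded r.e.\ set $S\subseteq\QQ^{n+1}$ whose elements all have first coordinate $1$. We write $\cone(S)$ for the set of finite nonnegative combinations of elements of $S$. We first encode $S$ by linear conditions on sequences. We then read the sequences as Fourier coefficients, so that sums of squares produce $\cone(S)$. Finally we build the linear conditions into the coordinate ring of a surface.

\subsection{Recurrences}

A \emph{sequence} is a finitely supported function $y:\ZZ\to\CC$. We put $\|y\|=\sum|y(k)|$ and write $\delta_k$ for the indicator function of $k$.

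\begin{definition}
A \emph{recurrence} in unknown sequences $y_0,\dots,y_r$ is a condition
$$\sum_\nu c_\nu\,\rho_\nu^k\;y_{a_\nu}(p_\nu k+r_\nu)=0\quad\text{for all }k\in\ZZ,$$
where the sum is finite, $c_\nu\in\QQ$, $\rho_\nu\in\QQ_{>0}$, $p_\nu\in\ZZ_{>0}$ and $r_\nu\in\ZZ$.
\end{definition}

\begin{example}\label{ex:rec}
Rational linear relations among the unknowns are recurrences. So is the condition that $y$ be \emph{$p$-free}, meaning that $y(pk)=0$ for all $k$. If $D$ is the dilation $\delta_k\mapsto\delta_{pk}$, then $y'=Dy$ is expressed by the recurrences $y'(pk)=y(k)$ and $y'(pk+j)=0$ for $0<j<p$.
\end{example}

\begin{lemma}\label{lem:rec}
There are a finite system of recurrences in unknowns $y_0,\dots,y_r$, with $r\geq n+1$, and an integer $C$ with the following properties.
\begin{enumerate}
\item In every solution, $(y_1(k),\dots,y_{n+1}(k))\in y_0(k)\,S$ whenever $y_0(k)\neq0$.
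\item For each $v\in S$ there are an integer $k$ and a solution with $y_0=\delta_k$, $y_j=v_j\delta_k$ for $1\leq j\leq n+1$, and $\|y_a\|\leq C$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every r.e.\ set of tuples of natural numbers is a projection of the set of natural zeros of an integer polynomial. So there are $d\geq2n+3$ and $P\in\ZZ[\alpha_1,\dots,\alpha_d]$ such that $S$ is the set of vectors $v(\alpha)$ given by
$$v_j(\alpha)=\frac{\alpha_{2j-1}-\alpha_{2j}}{1+\alpha_{2n+3}},\qquad\alpha\in\NN^d,\ P(\alpha)=0.$$

Fix distinct primes $\pi_0,\dots,\pi_d$ and let $D_j$ be the dilation by $\pi_j$. The sequences vanishing at $0$ form a free module over $\CC[D_0,\dots,D_d]$, with basis the $\delta_u$ for $u$ coprime to $\pi_0\cdots\pi_d$. We regard them as vectors of polynomials in the $D_j$. Such a vector is $\pi_j$-free exactly when it does not involve $D_j$. For $j\geq1$, the Euler operator $O_j=D_j\,\partial/\partial D_j$ multiplies $y(k)$ by the exponent of $\pi_j$ in $k$.

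Let $y$ be $\pi_0$-free and $j\geq1$. Consider the conditions
\begin{equation}\label{eq:taylor}
b\text{ is $\pi_0$-free},\quad\eta\text{ is $\pi_j$-free},\quad\eta=y+(D_0-D_j)b+(D_0-D_j)^2\zeta
\end{equation}
on sequences $b,\eta,\zeta$. Since $D_0-D_j$ kills $\delta_0$, we may assume $\zeta(0)=0$. Setting $D_0=D_j$ shows that $\eta$ is $y$ with $D_j$ renamed $D_0$. Differentiating in $D_0$ and then setting $D_0=D_j$ shows that $b=\partial y/\partial D_j$. Conversely, Taylor's formula provides a solution of (\ref{eq:taylor}). By Example \ref{ex:rec}, the relation $y'=O_jy=D_jb$ can thus be expressed by recurrences with auxiliary unknowns.

Since $O_jy$ is again $\pi_0$-free, we can iterate and express any integer polynomial in $O_1,\dots,O_d$. Our system says that $\tilde y_0,\dots,\tilde y_{n+1}$ are $\pi_0$-free and that
\begin{gather*}
P(O_1,\dots,O_d)\,\tilde y_0=0,\\
(1+O_{2n+3})\,\tilde y_j=(O_{2j-1}-O_{2j})\,\tilde y_0\quad(1\leq j\leq n+1),\\
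y_j(k)=2^k\tilde y_j(k)\quad(0\leq j\leq n+1).
\end{gather*}
The $\tilde y_j$ and all auxiliary unknowns are listed as $y_{n+2},\dots,y_r$.

If $y_0(k)\neq0$, then $k\neq0$. The vector $\alpha$ of exponents of $\pi_1,\dots,\pi_d$ in $k$ satisfies $P(\alpha)=0$, and $y_j(k)=v_j(\alpha)y_0(k)$. This proves (1).

For (2), let $v=v(\alpha)$ and $k=\prod\pi_j^{\alpha_j}$, and take $\tilde y_0=2^{-k}\delta_k$ and $\tilde y_j=v_j\tilde y_0$. When $y=\delta_k$, the solution of (\ref{eq:taylor}) has $\|\eta\|=1$, $\|b\|=\alpha_j$ and $\|\zeta\|=\binom{\alpha_j}{2}$. Dilations preserve norms, $\alpha_j\leq k$, and $S$ is bounded. So each of $y_{n+2},\dots,y_r$ has norm at most $2^{-k}$ times a fixed polynomial in $k$, which is bounded independently of $k$.
\end{proof}

\subsection{Squares of trigonometric polynomials}

Let $R=\RR[\cos\theta,\sin\theta]$ be the coordinate ring of the circle, so that $R\otimes\CC=\CC[w^{\pm1}]$ with $w=e^{i\theta}$. We write $\hat g(k)$ for the coefficient of $w^k$ in $g$, and $\langle g\rangle=\hat g(0)$ for the mean.

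Call a pair $(a,b)$ with $0\leq a\leq b\leq r$ \emph{marked} if $a=0$ and $1\leq b\leq n+1$. We need a set $E$ of distinct positive integers, consisting of $u_0,\dots,u_r$, an integer $e$, and integers $f_{ab},f'_{ab}$ for each unmarked pair, such that:
\begin{enumerate}
\item[(E1)] $2e=u_0+u_{n+1}$ and $f_{ab}+f'_{ab}=u_a+u_b$;
\item[(E2)] for $1\leq j\leq n+1$, the number $u_0+u_j$ has no other expression as a sum of two elements of $E$, except $e+e$ when $j=n+1$;
\item[(E3)] $E\subseteq(N/2,N]$, where $N=\max E$.
\end{enumerate}
To find $E$, treat the $u_a$ and $f_{ab}$ as indeterminates and define the linear forms $e$ and $f'_{ab}$ by (E1). These forms are distinct. If a sum of two of them involves no $f_{ab}$, then it is $f_{ab}+f'_{ab}$ for an unmarked pair, or both summands are among $e$ and the $u_a$. Since $e+u_a$ has nonintegral coefficients, (E2) holds for the forms. Distinctness and (E2) therefore hold at a suitable point with even integer coordinates. Adding one large integer to every element of $E$ gives (E3).

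\begin{definition}
Let $M$ be the real vector space of all $g=\sum_{m=0}^Ng_mt^m\in R[t]$ such that
\begin{enumerate}
\item $g_0$ is constant, and $g_m=0$ for $m\notin E\cup\{0\}$;
\item $\hat g_{u_a}(3k)=0$ for all $a$ and $k$;
\item the sequences $y_a(k)=\hat g_{u_a}(3k+1)$ solve the system of Lemma \ref{lem:rec}.
\end{enumerate}
\end{definition}

The coefficients of $t^e$, $t^{f_{ab}}$ and $t^{f'_{ab}}$ are unrestricted. Put $C'=C^2+2$ and $\sigma=\sum(t^{2f_{ab}}+t^{2f'_{ab}})$, where the sum is over unmarked pairs. Define
$$\xi_1=t^{u_0+u_1}+C'\sigma,\qquad\xi_j=t^{u_0+u_j}\ \ (2\leq j\leq n),\qquad z=t^e.$$
For real $t$ we have $2t^{2u_a}\leq t^{2f_{aa}}+t^{2f'_{aa}}\leq\sigma$, and hence $|t^{u_0+u_j}|\leq\sigma$. Therefore
\begin{equation}\label{eq:lower}
\xi_1\geq\sigma\geq z^2.
\end{equation}

\begin{proposition}\label{prop:squares}
Let $c,a_1,\dots,a_n,b\in\RR$. Then $c+\sum a_j\xi_j+2bz$ is a sum of squares of elements of $M$ if and only if $c\geq0$ and there is a $\gamma\geq0$ with
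$$(a_1,\dots,a_n,-\gamma)\in\cone(S)\quad\text{and}\quad b^2\leq c\gamma.$$
\end{proposition}

\begin{proof}
Suppose the polynomial equals $\sum_ig_i^2$ with $g_i=\sum_mg_{i,m}t^m\in M$. Let $y_{i,a}$ be the sequences attached to $g_i$, and put $\gamma=\sum_i\langle g_{i,e}^2\rangle$. By (E3), the coefficients of $t^0$ and $t^e$ give $c=\sum_ig_{i,0}^2$ and $b=\sum_ig_{i,0}\langle g_{i,e}\rangle$. So $c\geq0$, and $b^2\leq c\gamma$ by the Cauchy--Schwarz inequality.

Now take the mean of the coefficient of $t^{u_0+u_j}$. By (E2) and (E3), the $j$-th entry of $(a_1,\dots,a_n,-\gamma)$ equals
$$2\sum_i\langle g_{i,u_0}\,g_{i,u_j}\rangle=4\sum_i\sum_k\mathrm{Re}\big(\overline{y_{i,0}(k)}\,y_{i,j}(k)\big).$$
The equality is Parseval's identity, in which the frequencies $3k$ are absent and the frequencies $-(3k+1)$ contribute the conjugate terms. By Lemma \ref{lem:rec}(1), the vector $(a_1,\dots,a_n,-\gamma)$ is a combination of elements of $S$ with coefficients $4|y_{i,0}(k)|^2$.

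For the converse, let $v\in S$ and take the solution from Lemma \ref{lem:rec}(2). Put $Y_a=\sum_ky_a(k)w^{3k+1}$ and $\beta=\sum_aY_at^{u_a}$. The sequences attached to $\mathrm{Re}\,\beta$ and $\mathrm{Im}\,\beta$ are $y_a/2$ and $y_a/(2i)$, so both polynomials lie in $M$. We have
$$\tfrac12\big((\mathrm{Re}\,\beta)^2+(\mathrm{Im}\,\beta)^2\big)=\sum_{j=1}^{n+1}v_jt^{u_0+u_j}+\sum_{(a,a')\text{ unmarked}}\psi_{aa'}\,t^{u_a+u_{a'}},$$
where $\psi_{aa'}\in R$ and $|\psi_{aa'}|\leq C^2$ on the circle. For each unmarked pair, with subscripts omitted,
$$C'(t^{2f}+t^{2f'})-\psi\,t^{f+f'}=\tfrac{2C'+\psi}{4}\,(t^f-t^{f'})^2+\tfrac{2C'-\psi}{4}\,(t^f+t^{f'})^2.$$
The functions $2C'\pm\psi$ are positive, hence sums of squares in $R$ by the Fej\'er--Riesz theorem. So the right side is a sum of squares of elements of $M$.

Adding these identities and using $v_1=1$, we see that $\sum_{j\leq n}v_j\xi_j+v_{n+1}z^2$ is a sum of squares of elements of $M$. The same then holds for $\sum a_j\xi_j-\gamma z^2$ whenever $(a_1,\dots,a_n,-\gamma)\in\cone(S)$. It remains to add $c+2bz+\gamma z^2$, which is a sum of squares of real combinations of $1,z\in M$.
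\end{proof}

\subsection{A pinched cylinder}

By (E3), $B=M\oplus t^{N+1}R[t]$ is a subalgebra of $R[t]$, and it contains $z$ and the $\xi_j$. It is not finitely generated, so we enlarge it without adding elements of low degree. To do this we pass to a branched cover $t=T(s)$ with many nonreal points above $t=0$, and use a different point for each term of each recurrence.

\begin{proposition}\label{prop:pinch}
There are a monic $T\in\QQ[s]$ of odd degree and a subalgebra $A\subseteq R[s]$ with the following properties, where $R[t]$ is embedded in $R[s]$ by $t=T(s)$.
\begin{enumerate}
\item $B\subseteq A$, and every element of $A$ of degree at most $N\deg T$ in $s$ lies in $M$.
\item $A$ is generated by finitely many elements of $\QQ[\cos\theta,\sin\theta,s]$.
\item For some $q\in\QQ[s]$ without real zeros, $qR[s]\subseteq A$ and $A/qR[s]$ has no homomorphism of $\RR$-algebras to $\RR$.
\end{enumerate}
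\end{proposition}

\begin{proof}
The conditions defining $M$ say that $g_0$ is constant, that $g_m=0$ for $0<m\leq N/2$, and that finitely many recurrences hold among the sequences $\hat g_m$ with $N/2<m\leq N$. Add to this list the trivially true recurrence $0\cdot\hat g_N(k)+0\cdot2^k\hat g_N(k)=0$. Number the terms of all these recurrences consecutively by $\nu=1,\dots,J$, the $\nu$-th term being $c_\nu\rho_\nu^k\,\hat g_{m_\nu}(p_\nu k+r_\nu)$. Put
$$T=s\prod_{\nu=1}^J(s^2+\nu^2),\qquad q=(T^2+1)^N\prod_{\nu=1}^J(s^2+\nu^2)^{N+1}.$$

Since $i\nu$ is a simple root of $T$, we can expand $g\in R[s]$ at $s=i\nu$ in powers of $t$. Call the truncated expansion $g^{(\nu)}=\sum_{m\leq N}g^{(\nu)}_mt^m$. This identifies $R[s]/(s^2+\nu^2)^{N+1}$ with $F:=\CC[w^{\pm1}][t]/(t^{N+1})$, and so
\begin{equation}\label{eq:crt}
R[s]/(q)\cong R[s]/(T^2+1)^N\times F^J.
\end{equation}
If $g\in R[t]$, then $g^{(\nu)}_m=g_m$ for all $\nu$.

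Let $\J$ be the set of indices of the terms of one recurrence. Let $\Lambda_\J\subseteq F^\J$ consist of the tuples $(g^{(\nu)})_{\nu\in\J}$ such that
\begin{enumerate}
\item[(a)] there is a Laurent polynomial $\phi$ with $g_0^{(\nu)}=\phi(w^{p_\nu}/\rho_\nu)$ for all $\nu\in\J$;
\item[(b)] $g^{(\nu)}_m=0$ for $0<m\leq N/2$ and all $\nu\in\J$;
\item[(c)] $\sum_{\nu\in\J}c_\nu\rho_\nu^k\,\hat g^{(\nu)}_{m_\nu}(p_\nu k+r_\nu)=0$ for all $k\in\ZZ$.
\end{enumerate}
With $\omega=(w^{p_\nu}/\rho_\nu)_{\nu\in\J}$ we have $\Lambda_\J=\CC[\omega^{\pm1}]\oplus\Lambda^+$, where $\Lambda^+$ consists of the tuples with $\phi=0$. Multiplying a tuple by $\omega$ replaces $k$ by $k-1$ on the left side of (c). Thus $\Lambda^+$ is a $\CC[\omega^{\pm1}]$-module, and its square is zero by (b). So $\Lambda_\J$ is a subalgebra. Moreover $F^\J$ is a finite $\CC[\omega^{\pm1}]$-module. Hence $\Lambda_\J$ is a finitely generated algebra over which $F^\J$ is finite.

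Let $A$ be the preimage in $R[s]$ of the subalgebra
$$\bar A=R[t]/(t^2+1)^N\times\prod_\J\Lambda_\J$$
of (\ref{eq:crt}). Property (3) holds because $t^2+1$ is nilpotent in the first factor and the other factors contain $\sqrt{-1}$.

For (1), an element of $B$ satisfies (a)--(c) with $\phi$ constant, so $B\subseteq A$. Now let $g\in A$ have degree at most $N\deg T$, and write $g=\sum_{j<\deg T}s^jG_j(T)$ with $G_j\in R[t]$. The summands have distinct degrees, so each $G_j$ has degree at most $N$. The first factor of $\bar A$ forces $(t^2+1)^N$ to divide $G_j$ for $j\geq1$. Hence $g=G_0\in R[t]$. Conditions (b) and (c) are now conditions on the coefficients $g_m$. Condition (a) for the trivial recurrence gives $g_0(w)=\phi(w)=\phi(w/2)$, so $g_0$ is constant. Therefore $g\in M$.

For (2), the whole construction can be carried out with $\QQ$ and $\QQ(i)$ in place of $\RR$ and $\CC$, and $A$ is obtained from the result by extending scalars. We apply the Artin--Tate argument to this rational form. Since (\ref{eq:crt}) is finite over $\bar A$ and $qR[s]\subseteq A$, each of $\cos\theta$, $\sin\theta$ and $s$ is a root of a monic polynomial over $A$. The coefficients of these three polynomials generate a subalgebra $A'$, and $R[s]$ is spanned over $A'$ by finitely many monomials $b_j$. Then $A$ is generated by $A'$, the elements $qb_j$, and lifts of generators of $\bar A$.
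\end{proof}

Leading coefficients cannot cancel in a sum of squares in $R[s]$. So if $c+\sum a_j\xi_j+2bz=\sum g_i^2$ with $g_i\in A$, then each $g_i$ has degree at most $N\deg T$ and lies in $M$. We conclude that
\begin{equation}\label{eq:transfer}
\text{Proposition \ref{prop:squares} holds with $A$ in place of $M$.}
\end{equation}

\begin{definition}
A rational, prime, real radical ideal $I$ is \emph{cylindrical} if $\V_\RR(I)$ is a surface diffeomorphic to $S^1\times\RR$ and all its points are nonsingular points of the variety of $I$.
\end{definition}

\begin{lemma}\label{lem:embed}
Let $\chi_1,\dots,\chi_n\in A\cap\QQ[s]$. For some $m\geq3$ there are a cylindrical ideal $I\subseteq\RR[x_1,\dots,x_{n+m}]$ and an isomorphism $\RR[\xx]/I\cong A$ with $x_j\mapsto\chi_j$ for $j\leq n$, such that every linear polynomial bounded below on $\V_\RR(I)$ involves only $x_1,\dots,x_n$.
\end{lemma}

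\begin{proof}
Let $h_2,\dots,h_m$ be generators of $A$ with rational coefficients. Let $\tau=T^\kappa\in B$, where $\kappa>N$ is odd and so large that the degree of $\tau$ in $s$ exceeds those of all $\chi_j$ and $h_j$. Put $\chi_{n+1}=\tau$ and $\chi_{n+j}=h_j+\tau^{2j-1}$ for $2\leq j\leq m$. These elements generate $A$. Let $I$ be the kernel of $x_j\mapsto\chi_j$. It is rational. It is prime and real radical because $A$ is a domain consisting of real functions on $S^1\times\RR$.

A homomorphism $A\to\RR$ that kills $q$ also kills $qR[s]$, since $(qg)^2=q\cdot qg^2$. This is excluded by Proposition \ref{prop:pinch}(3). So $\V_\RR(I)$ lies in the open subvariety with coordinate ring $A[1/q]=R[s][1/q]$. That subvariety is smooth, and its real locus is the whole cylinder because $q$ has no real zeros.

Finally, $\chi_{n+1},\dots,\chi_{n+m}$ are monic in $s$, of distinct odd degrees exceeding those of $\chi_1,\dots,\chi_n$. A linear combination that involves one of them is unbounded below.
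\end{proof}

Every step of this section is effective. The polynomial $P$ can be computed from a program enumerating $S$, and $C$ can be computed from $P$ and a bound on $S$. Each $\Lambda^+$ is the kernel of an explicit matrix over the principal ideal domain $\QQ(i)[\omega^{\pm1}]$. Membership in $A$ is decidable, so the three monic polynomials can be found by search. The ideal $I$ is then obtained by elimination.

\section{Universality}

We can now prove the converse of Proposition \ref{prop:nec}.

\begin{theorem}\label{thm:cones}
For a proper cone $K\subseteq\RR^n$, the following are equivalent.
\begin{enumerate}
\item $K$ is effectively closed.
\item $\TH_\infty(I)=K\times\RR^m$ for some $m$ and some rational ideal $I$.
\item $\TH_\infty(I)=K\times\RR^m$ for some $m$ and some cylindrical ideal $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Proposition \ref{prop:nec}. Assume that $K$ is defined by an r.e.\ set $S_0\subseteq\QQ^n$. After a rational linear change of coordinates, $(1,0,\dots,0)$ is an interior point of $K$. Then $v_1>0$ for all nonzero $v\in K^*$, and the slice $v_1=1$ of $K^*$ is bounded. So
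$$S=\{(v/v_1,0): v\in S_0,\ v\neq0\}\subseteq\QQ^{n+1}$$
satisfies the hypotheses of Section 3. Apply Lemma \ref{lem:embed} with $\chi_j=\xi_j$. The elements of $L(I)$ are nonnegative on $\V_\RR(I)$, so they involve only $x_1,\dots,x_n$. By (\ref{eq:transfer}) with $b=0$,
$$L(I)=\{c+a_1x_1+\dots+a_nx_n: c\geq0,\ a\in\cone(S_0)\}.$$
Hence $\TH_\infty(I)=K\times\RR^m$.
\end{proof}

\begin{theorem}\label{thm:numbers}
A real number $\alpha$ equals $\lambda_\infty(I)$ for some rational ideal $I$ if and only if it is left-r.e. In that case $I$ can be chosen cylindrical, with $\TH_\infty(I)=[\alpha,\infty)\times\RR^m$.
\end{theorem}

\begin{proof}
Necessity is in Proposition \ref{prop:nec}. For sufficiency we may assume $\alpha<0$, by translating $x_1$ by an integer. Let $Q\subseteq\QQ$ be a nonempty r.e.\ set with supremum $\alpha$. Take $n=1$ and the bounded set $S=\{(1,1/\lambda):\lambda\in Q\}$, and apply Lemma \ref{lem:embed} with $\chi_1=\xi_1+2z$.

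The elements of $L(I)$ have the form $c+ax_1$. By (\ref{eq:transfer}), such a polynomial lies in $L(I)$ exactly when $c\geq0$ and $a^2\leq c\gamma$ for some $\gamma\geq0$ with $(a,-\gamma)\in\cone(S)$. This forces $a\geq0$. For $a=1$ it says that $c\geq1/\gamma$ for some $\gamma$ in the convex hull of $\{-1/\lambda:\lambda\in Q\}$. Equivalently, $c\geq-\lambda$ for some $\lambda\in Q$. Both claims follow.
\end{proof}

By Theorem \ref{thm:curves}, the dimension two in these results cannot be lowered. The real varieties have no singular points, so the phenomenon is unrelated to the convex-singularities that obstruct finite convergence in \cite[Sect.~4]{GT}.

\section{Examples and applications}

\subsection{Transcendental and uncomputable limits}

\begin{example}
The exponential cone $K=\cl\{\pp\in\RR^3: p_2>0,\ p_3\geq p_2\exp(p_1/p_2)\}$ is proper and is not semialgebraic. The interior of its dual is given by $v_1<0$ and $v_3>-v_1\exp(v_2/v_1-1)$, and its rational points form an r.e.\ set. By Theorem \ref{thm:cones}, there is a nonsingular real surface whose theta bodies decrease to $K\times\RR^m$.
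\end{example}

\begin{example}
Both $\pi$ and Chaitin's halting probability $\Omega$ are left-r.e. By Theorem \ref{thm:numbers}, each is the limit of the sum of squares bounds for minimizing a coordinate on a nonsingular real surface defined over $\QQ$. In the second case the limit is not computable, although each bound in the sequence is the value of a rational semidefinite program.
\end{example}

\subsection{Deciding convergence}

A property is $\Pi^0_2$ if it has the form ``for all $i$ there is a $j$ such that \dots'', followed by a decidable condition. The standard complete problem in this class is to decide whether the set enumerated by a given program is infinite \cite{Soare}.

\begin{theorem}\label{thm:pi2}
Deciding whether the theta bodies of a rational ideal converge is $\Pi^0_2$-complete. This remains true for real radical ideals whose real variety is the union of a nonsingular surface and one point.
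\end{theorem}

\begin{proof}
By compactness, convergence holds if and only if every closed bounded rational box that misses $\cl(\conv(\V_\RR(I)))$ also misses some $\TH_k(I)$. Both disjointness conditions are decidable by Tarski's theorem, so the problem is $\Pi^0_2$.

For hardness, take a program enumerating a set $U\subseteq\NN$, and put
$$Q=\{-2\}\cup\{-1-\tfrac1{j+1}: j\in U\}.$$
Then $\alpha=\sup Q\leq-1$, with equality exactly when $U$ is infinite. Compute the ideal $I$ from the proof of Theorem \ref{thm:numbers}. By (\ref{eq:lower}), $x_1\geq z^2+2z$ on $\V_\RR(I)$. So $x_1$ is at least $-1$ there and is unbounded above.

Since $m\geq3$, we can find a rational point $\pp\notin\V_\RR(I)$ with $p_1=-1$. Let $I'$ be the vanishing ideal of $\V_\RR(I)\cup\{\pp\}$. Then $\RR[\xx]/I'\cong A\times\RR$, so $L(I')$ consists of the $l\in L(I)$ with $l(\pp)\geq0$. As $\pp\in\TH_\infty(I)$, we get $L(I')=L(I)$. Using the last assertion of Lemma \ref{lem:embed} to compute the convex hull, we find
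$$\TH_\infty(I')=[\alpha,\infty)\times\RR^m,\qquad\cl(\conv(\V_\RR(I')))=[-1,\infty)\times\RR^m.$$
These sets agree exactly when $U$ is infinite.
\end{proof}

On a compact variety, the error of the $k$-th sum of squares bound for a fixed objective is $O(\log^4k/k^2)$ \cite{ZG}. Without compactness there is no computable rate, even among hierarchies that do converge.

\begin{corollary}
Let $\eta_k$ be a computable sequence of positive rationals tending to $0$. There is a rational ideal with a two-dimensional real variety such that the Hausdorff distance $d_k$ from its $k$-th theta body to the closed convex hull tends to $0$, but $d_k>\eta_k$ for infinitely many $k$.
\end{corollary}

\begin{proof}
For the ideals $I'$ above, each theta body is either the whole space or a half-space $x_1\geq\lambda_k$. So $d_k\to0$ exactly when $U$ is infinite. The inequality $d_k\leq\eta_k$ is decidable from $k$ and the program for $U$. If the corollary were false, then $U$ would be infinite if and only if there is a $k_0$ with $d_k\leq\eta_k$ for all $k\geq k_0$. This would place a $\Pi^0_2$-complete problem in $\Sigma^0_2$, which is impossible.
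\end{proof}

Our construction leaves some questions open. The surfaces are singular along complex curves without real points, and we do not know whether the limit is semialgebraic for surfaces that are smooth over $\CC$, or for surfaces in $\RR^3$. We also do not know whether the factor $\RR^m$ can be removed, or whether $\TH_\infty(I)=K\times\RR^m$ is possible with $K$ compact and not semialgebraic.

\begin{thebibliography}{99}
\bibitem{Con} J.~H. Conway, Unpredictable iterations, Proc. Number Theory Conference, Boulder, 1972, 49--52.
\bibitem{DL} J. Denef and L. Lipshitz, Power series solutions of algebraic differential equations, Math. Ann. 267 (1984), 213--238.
\bibitem{Fer} D. Ferrand, Conducteur, descente et pincement, Bull. Soc. Math. France 131 (2003), 553--585.
\bibitem{GJL} M. Gao, Z. Ji and C. Liu, Quantum behaviors are not semialgebraic, arXiv:2609.18865.
\bibitem{GPT} J. Gouveia, P.~A. Parrilo and R.~R. Thomas, Theta bodies for polynomial ideals, SIAM J. Optim. 20 (2010), 2097--2118.
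\bibitem{GT} J. Gouveia and R.~R. Thomas, Convex hulls of algebraic sets, arXiv:1007.1191.
\bibitem{Las} J.~B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11 (2001), 796--817.
\bibitem{Mat} Yu.~V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.
\bibitem{MN} P. Mondal and T. Netzer, How fast do polynomials grow on semialgebraic sets?, arXiv:1305.1215.
\bibitem{Pl} D. Plaumann, Sums of squares on reducible real curves, arXiv:0808.0460.
\bibitem{PS} V. Powers and C. Scheiderer, The moment problem for non-compact semialgebraic sets, Adv. Geom. 1 (2001), 71--88.
\bibitem{Sch03} C. Scheiderer, Sums of squares on real algebraic curves, Math. Z. 245 (2003), 725--760.
\bibitem{Schm91} K. Schm\"udgen, The $K$-moment problem for compact semi-algebraic sets, Math. Ann. 289 (1991), 203--206.
\bibitem{Schm03} K. Schm\"udgen, On the moment problem of closed semi-algebraic sets, J. Reine Angew. Math. 558 (2003), 225--234.
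\bibitem{Soare} R.~I. Soare, Recursively Enumerable Sets and Degrees, Springer, 1987.
\bibitem{Var} L.~F. Vargas, On the hardness of deciding the finite convergence of Lasserre hierarchies, arXiv:2401.12613.
\bibitem{ZG} Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares, arXiv:2610.26976.
\end{thebibliography}
\end{document}
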